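\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Mn}{M$^\natural$}

\title{Learning to Maximize Discrete Concave Functions from Bandit Feedback: A Leave-One-Out Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\Mn-concave functions are a standard model of concavity on discrete domains. We study the maximization of an unknown \Mn-concave function on $N$ elements when each round consists of choosing at most $K$ of them and observing one noisy value. The known regret bound with polynomial dependence on the problem size is $\cO(KN^{1/3}T^{2/3})$, and whether the exponent $2/3$ is necessary was left open. We show that it is not, by giving an efficient algorithm with regret $\cO(K^{3/2}\sqrt{NT})$, which is optimal in $N$ and $T$. We then show that one additional matroid constraint changes the answer. For every known matroid of rank $K$, we give an efficient algorithm that plays only independent sets and has regret $\tilde\cO(\mathrm{poly}(K)N^{1/3}T^{2/3})$ against the exact optimum. A lower bound for partition matroids matches this rate, up to logarithms and powers of $K$, for horizons up to exponential in $K$. Both constrained results rest on an idea from the learning of VCG mechanisms: the learner has to explore fictitious problems in which one unit of capacity is left unused.
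\end{abstract}

\section{Introduction}

Discrete convex analysis identifies nonlinear objectives on the integer lattice that can be optimized exactly \citep{murota03}. Its central class, the \Mn-concave functions, contains matroid rank functions, the values of assignment and network flow problems, and the gross substitutes valuations of economics \citep{fy03}. These functions can be maximized in polynomial time, even subject to a matroid constraint \citep{murota96}. The classical algorithms need exact function values, however, and in the constrained case they evaluate sets that violate the constraint. A decision maker who learns by acting sees only noisy values of feasible sets.

\citet{os24} introduced the corresponding stochastic bandit problem. For $N$ elements and a budget of $K$ units, they obtain regret $\cO(KN^{1/3}T^{2/3})$ by running a noise-tolerant greedy algorithm and committing to its output. Treating each feasible point as an arm gives $\sqrt T$ regret, but with a factor exponential in $K$. They leave the optimal dependence on $T$ open, with the submodular lower bound of \citet{tjj24} as evidence that $T^{2/3}$ may be unavoidable without such a factor. We answer this question, with and without a matroid constraint.

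Our starting point is the work of \citet{qiu22} on learning the dynamic Vickrey--Clarke--Groves (VCG) mechanism. A VCG price depends on the optimum of a fictitious problem from which one agent has been removed. They observe that near-optimal play need not reveal this optimum, explore the fictitious problems on purpose, and prove that the resulting $T^{2/3}$ regret is necessary. Our problem has no agents and no payments, but their idea suggests the right question: can the information needed to improve a good solution be gathered by playing good solutions?

Without the matroid constraint it can. One element of a good solution can be removed and replaced within the same round, and such replacements suffice to find the optimum. With the constraint it cannot. We construct instances with exponentially many nearly optimal sets, all but one of which return identical feedback. The way to the optimum is revealed by sets that leave one unit of capacity unused. Conversely, we prove that such sets always suffice. The optimal values of these leave-one-out problems define Clarke prices, and those prices certify a chain of feasible exchanges leading to the optimum.

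We make three contributions. First, in the model of \citet{os24} we reduce the regret to $\cO(K^{3/2}\sqrt{NT})$. Second, under an arbitrary matroid constraint we obtain regret $\tilde\cO(\mathrm{poly}(K)N^{1/3}T^{2/3})$ in polynomial time. To our knowledge, this is the first sublinear bound against the exact optimum for this problem that is polynomial in its size. Third, we prove a lower bound that matches the second result in $N$ and $T$. The exponent $2/3$ remains necessary for the special case of dividing items between two buyers. We do not determine the optimal powers of $K$.

\subsection{Related Works}

The closest work is \citet{os24}. Besides the cumulative bound above, they prove a simple regret bound of $\cO(K^{3/2}\sqrt{N/T})$ and show that the adversarial problem is computationally hard. Our first algorithm makes the average regret as small as their simple regret. It is a bandit version of the exchange form of the greedy algorithm \citep{dw90,shioura98}. The use of MOSS at each step, and the way local errors are added up, follow \citet{os24}.

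For linear objectives, $\sqrt T$ regret with polynomial dependence on the dimension is classical \citep{cbl12}. For submodular objectives, efficient algorithms are compared with an approximation of the optimum; see \citet{nie23}, and \citet{wan23} for partition matroids. \citet{pja26} study submodular welfare with aggregate feedback. \citet{tjj24} show that submodular bandits must pay either $T^{2/3}$ or an exponential multiple of $\sqrt T$. Their hard instances hide a chain of prefixes, as ours do. Our first theorem shows that no such lower bound can hold for \Mn-concave functions under a cardinality constraint.

Our constrained problem is a form of valuated matroid intersection, whose duality theory is due to \citet{frank81} in the linear case and \citet{murota96} in general. \citet{bkyy23} study matroid intersection with restricted oracles. Among other results, they solve special cases when only common independence can be tested, which is close in spirit to our restriction to feasible queries. That leave-one-out values give supporting prices is known for assignment markets and gross substitutes \citep{leonard83,gs99}, and our Lemma~\ref{lem:prices} is a matroid analogue. We handle noise with a variant of the isolation lemma \citep{mvv87,bv06}, using exponential perturbations as in \citet{kv05}.

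Finally, the exploration of fictitious problems and the trade-off behind our lower bound come from \citet{qiu22}, who build on \citet{kgjs23}. In those papers the exponent $2/3$ arises because prices must be reported accurately. Here it arises although the objective value is the only measure of performance.

\section{Problem Setup}\label{sec:setup}

Let $V$ be a set of $N$ elements, let $K\ge1$ be an integer, and put $V_0=V\cup\{0\}$. For $e\in V$, let $\chi_e\in\ZZ^V$ be the corresponding unit vector, and let $\chi_0$ be the zero vector. Each $x\in\ZZ^V$ is given a slack coordinate $x_0:=K-\sum_{e\in V}x_e$. We identify sets with their indicator vectors, write $X+b-a$ for $(X\cup\{b\})\setminus\{a\}$, and write $p(X)=\sum_{e\in X}p_e$.

\paragraph{Discrete Concavity.} Let $f:\ZZ^V\to\RR\cup\{-\infty\}$, and let $\mathrm{dom}f$ be the set on which $f$ is finite. The function is \emph{\Mn-concave} \citep{ms99} if for all $x,y\in\mathrm{dom}f$ and every $u\in V_0$ with $x_u>y_u$, there is $v\in V_0$ with $x_v<y_v$ such that
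\begin{equation}\label{eq:exc}
f(x)+f(y)\le f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).
\end{equation}
The condition does not depend on $K$, and it is preserved when a linear function is added to $f$. For sets $X,Y\in\mathrm{dom}f$ it has the following two special cases.
\begin{itemize}
\item[(E1)] If $|X|=|Y|$ and $a\in X\setminus Y$, then $f(X)+f(Y)\le f(X-a+b)+f(Y+a-b)$ for some $b\in Y\setminus X$.
\item[(E2)] If $|X|<|Y|$, then $f(X)+f(Y)\le f(X+b)+f(Y-b)$ for some $b\in Y\setminus X$.
\end{itemize}

\paragraph{Learning with an Unknown Objective.} The learner knows a finite feasible set $\cX$. The function $f$ is unknown, \Mn-concave, and takes values in $[0,1]$ on $\cX$. In round $t$ the learner plays $x^t\in\cX$ and observes $f(x^t)+\xi_t$, where the $\xi_t$ are i.i.d., centered and $1$-sub-Gaussian. With $f^*=\max_{\cX}f$, the regret is
\[
\Reg_T=Tf^*-\EE\sum_{t=1}^Tf(x^t).
\]
We consider two kinds of feasible sets.

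\paragraph{Budget Setting.} This is the model of \citet{os24}. Here $0\in\mathrm{dom}f\subseteq\ZZ_{\ge0}^V$ and $\cX=\{x\in\mathrm{dom}f:x_0\ge0\}$, with a membership oracle for $\cX$. If $x,y\in\cX$, then both new points in \eqref{eq:exc} lie in $\cX$: their values are finite, and their slack coordinates lie between $x_0$ and $y_0$.

\paragraph{Matroid Setting.} Here $f$ is a set function and $\cX=\cI$ is the family of independent sets of a loopless matroid of rank $K$ on $V$, given by an independence oracle. The exchanges in \eqref{eq:exc} may now leave $\cI$, so the restriction of $f$ to $\cI$ need not be \Mn-concave. Values outside $\cI$ can never be observed.

\subsection{Motivating Examples}\label{sec:examples}

\paragraph{Resource Allocation.} A planner distributes $K$ units among $N$ depots, from which they are routed optimally through a network with unknown costs. The value of the distribution is \Mn-concave \citep{murota03}, and the problem belongs to the budget setting.

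\paragraph{Staffing with Quotas.} A team is worth the value of the best assignment of its members to tasks, which is again \Mn-concave. If each department can supply at most one member, the feasible teams form a partition matroid.

\paragraph{Dividing Items.} There are $m$ items and $n$ buyers with \Mn-concave valuations. Take $V$ to be the set of buyer--item pairs. Total welfare is a direct sum of \Mn-concave functions and is therefore \Mn-concave. Giving each item to at most one buyer is a partition matroid constraint with $N=nm$ and $K=m$.

\section{Algorithm}

\subsection{Budget Setting}

We represent a point of $\cX$ by $K$ tokens $u_1,\dots,u_K\in V_0$, so that $x=\sum_k\chi_{u_k}$. For every $u\in V_0$, the coordinate $x_u$ then counts the tokens equal to $u$. Algorithm~\ref{alg:sweep} revises one token at a time with the bandit algorithm MOSS \citep{ab09}. The other $K-1$ tokens stay in place, so once the current solution is good, exploring around it is cheap.

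\begin{algorithm}[h]
\caption{\texttt{Sweep}}\label{alg:sweep}
\begin{algorithmic}[1]
\STATE Set $u_1=\dots=u_K=0$.
\FOR{phase $s=0,1,2,\dots$}
\FOR{step $k=1,\dots,K$}
\STATE Let $z=\sum_{i\ne k}\chi_{u_i}$. The arms are the $v\in V_0$ with $z+\chi_v\in\cX$.
\STATE Run a fresh copy of MOSS for $2^s$ rounds, where pulling $v$ means playing $z+\chi_v$.
\STATE Set $u_k$ to the arm pulled in a uniformly random one of these rounds.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Matroid Setting}

\paragraph{Fictitious Problems.} Let $\cI_j$ be the family of independent sets of size $j$. For $j<K$ and $e\in V$, define
\[
\cI_j^{-e}=\{Z\in\cI_j:\ e\notin Z,\ Z+e\in\cI\}.
\]
These are the members of $\cI_j$ that do not span $e$, that is, the sets that leave room for $e$. The family is nonempty because $e$ belongs to some base. In the staffing example, maximizing over $\cI_j^{-e}$ is the problem in which the department of $e$ is absent. We call $\cI_j$ and, when $j<K$, all the $\cI_j^{-e}$ the \emph{families of level $j$}.

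For a horizon $T\ge2$, we set
\begin{equation}\label{eq:par}
\iota=\log(4NT^2),\qquad \gamma=\Big(\frac{N\iota}{K^2T}\Big)^{1/3},\qquad \eta=8K^4\gamma,\qquad R=\lceil8\iota/\gamma^2\rceil .
\end{equation}
The subroutine $\texttt{Est}(Z)$ plays $Z$ for $R$ rounds and returns the average feedback. Algorithm~\ref{alg:loo} gives the overall procedure, which is cut off after round $T$.

\begin{algorithm}[h]
\caption{\texttt{Leave-One-Out}}\label{alg:loo}
\begin{algorithmic}[1]
\STATE \emph{Exploration phase.} Call $\texttt{Est}(\emptyset)$. Then run Algorithm~\ref{alg:explore} independently $\lceil\log_2T\rceil$ times.
\STATE \emph{Exploitation phase.} In all remaining rounds, play the set for which \texttt{Est} returned the largest value.
\end{algorithmic}
\end{algorithm}

\paragraph{Exploration Phase.} Algorithm~\ref{alg:explore} passes from the best set of size $j$ to the best set of size $j+1$ by first solving every fictitious problem of level $j$. It keeps a candidate $Z_e$ that leaves room for $e$. Inserting $e$ and deleting another element moves the unused capacity elsewhere, which produces candidates for the other fictitious problems. Every set played is contained in some $Z_e+e\in\cI$, so it is feasible.

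\begin{algorithm}[h]
\caption{\texttt{Exploration}}\label{alg:explore}
\begin{algorithmic}[1]
\STATE Draw independent exponential variables $(w_e)_{e\in V}$ with mean $\eta$. To \emph{score} a set $Z$ means to record $\texttt{Est}(Z)+w(Z)$. Set $X=\emptyset$, scored with its existing estimate.
\FOR{$j=0,\dots,K-1$}
\STATE Start a pool $\cP=\{X\}$, keeping the score of $X$.
\FOR{pass $=1,\dots,j$}
\STATE\label{line:best} For each $e$ with $\cP\cap\cI_j^{-e}\neq\emptyset$, let $Z_e$ be a member of $\cP\cap\cI_j^{-e}$ with the highest score.
\STATE For each such $e$ and each $a\in Z_e$, score $Z_e+e-a$ and add it to $\cP$, unless it is already there.
\ENDFOR
\STATE Compute the sets $Z_e$ from the final pool as in Line~\ref{line:best}, and score each $Z_e+e$.
\STATE Let $X$ be one of the sets $Z_e+e$ with the highest score.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Only one candidate is expanded for each fictitious problem, so a near tie could lead the algorithm to expand the wrong one. The weights $w$ make near ties unlikely. Both \texttt{Sweep} and \texttt{Leave-One-Out} use a number of arithmetic operations and oracle calls that is polynomial in $N$, $K$ and $T$.
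\end{remark}

\section{Main Results}

We state the two upper bounds first and the lower bound after them.

\begin{theorem}\label{thm:budget}
In the budget setting, for every $T\ge1$, Algorithm~\ref{alg:sweep} satisfies
\[
\Reg_T\le580\,K^{3/2}\sqrt{(N+1)T}.
\]
\end{theorem}

This resolves the question of \citet{os24}: the exponent $2/3$ can be improved with no exponential factor. The dependence on $N$ and $T$ is optimal. Indeed, every function with domain $\{\chi_u:u\in V_0\}$ is \Mn-concave, so the model contains the $(N+1)$-armed bandit, whose minimax regret is $\Omega(\sqrt{NT})$ for $T\ge N$ \citep[Theorem 15.2]{ls20}.

\begin{theorem}\label{thm:matroid}
In the matroid setting, for every $T\ge2$, Algorithm~\ref{alg:loo} plays only independent sets and satisfies
\[
\Reg_T\le29\,K^{13/3}N^{1/3}\iota^{4/3}\,T^{2/3},\qquad\text{where }\iota=\log(4NT^2).
\]
\end{theorem}

The next theorem shows that the larger exponent is inherent in the matroid setting.

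\begin{theorem}\label{thm:lower}
Let the noise be standard Gaussian and let $T\ge1$.
\begin{enumerate}
\item Let $K,L\ge2$ and $N=KL$. Consider the partition matroid that allows at most one element from each of $K$ groups of size $L$. For every algorithm there is a monotone \Mn-concave $f$ with $f(\emptyset)=0$ such that
\[
\Reg_T\ge\frac1{12}\min\Big\{\frac TK,\ \frac{N^{1/3}T^{2/3}}{K^{2/3}},\ \sqrt{L^KT}\Big\}.
\]
\item Let $q\ge2$, and consider dividing $2q$ items between two buyers with monotone \Mn-concave valuations and total welfare in $[0,1]$. Even if a separate noisy value is observed for each buyer, every algorithm has an instance with
\[
\Reg_T\ge\frac1{18}\min\Big\{\frac{T^{2/3}}q,\ \sqrt{2^qT}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Setting & Earlier polynomial bound & Our upper bound & Lower bound\\\hline
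Budget & $N^{1/3}T^{2/3}$ & $\sqrt{NT}$ & $\sqrt{NT}$ (classical)\\\hline
Matroid & approximate regret only & $N^{1/3}T^{2/3}$ & $N^{1/3}T^{2/3}$ (Theorem~\ref{thm:lower})\\\hline
\end{tabular}
\caption{Regret for $T\ge N$, ignoring logarithms and powers of $K$. The last entry applies for $T\le (N/K)^{3K-2}$.}\label{tab:main}
\end{table}

\paragraph{Further Discussion.} Table~\ref{tab:main} compares the results. Taking $L=2$ and $K=\lceil\log_2T\rceil$ in Theorem~\ref{thm:lower} shows that no algorithm for the matroid setting, efficient or not, has regret $\mathrm{poly}(N)\,T^{2/3-c}$ with $c>0$.

The third term in the first lower bound is also needed. When $L\ge K$, the partition matroid has $(L+1)^K\le 3L^K$ independent sets, and MOSS run on all of them has regret $\cO(\sqrt{L^KT})$. For these matroids the minimax regret is therefore
\[
\min\big\{T,\ N^{1/3}T^{2/3},\ \sqrt{L^KT}\big\}
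\]
for every $T$, up to logarithms and powers of $K$.

\section{Proof Sketch}

This section describes the main steps. The complete proofs are in Appendices~\ref{app:upper}--\ref{app:support}.

\subsection{Proof Sketch of Theorem \ref{thm:budget}}

After step $k$ of a phase, consider the best feasible point that contains the first $k$ revised tokens. By \eqref{eq:exc}, its value drops at each step by at most the error made by MOSS in that step. A phase with $n$ rounds per step therefore ends within $\cO(K\sqrt{N/n})$ of the optimum in expectation, wherever it started. Keeping the current token is always one of the arms, so the next phase stays about this close to the optimum throughout. Summing over the doubling phases gives the bound.

\subsection{Proof Sketch of Theorem \ref{thm:matroid}}

\paragraph{Clarke Prices.} Let $g=f+w$, and let $X_j$ and $X_j^{-e}$ maximize $g$ over $\cI_j$ and $\cI_j^{-e}$. In analogy with the pivot rule of \citet{clarke71}, price $e$ at the loss caused by reserving room for it:
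\[
p_e=g(X_j)-g(X_j^{-e}).
\]
This single vector certifies all fictitious problems of level $j$. Each $X_j^{-e}$ maximizes $g-p$ over all sets of size $j$, feasible or not, and each $X_j^{-e}+e$ maximizes $p$ over $\cI_{j+1}$. The algorithm never computes $p$, which is used only in the analysis.

\paragraph{Reaching the Optimum.} The two collections of maximizers are the bases of two matroids. One exchange in each shows that every fictitious optimum other than $X_j$ is one feasible move away from another that is closer to $X_j$. The same prices show that $X_{j+1}=X_j^{-e}+e$ for some $e$. Thus Algorithm~\ref{alg:explore} succeeds if it recognizes each optimum when it meets it.

\paragraph{Noise.} With constant probability, every one of these optima beats its runner-up by more than $\gamma$. A union bound over the fictitious problems would lose a factor $N$. We avoid this loss by showing that each level has at most $K$ distinct optima.

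\subsection{Proof Sketch of Theorem \ref{thm:lower}}

The elements are unit-length jobs. Jobs in group $r$ have deadline $r-1$, except for one hidden job with deadline $r$. Each chosen job earns $1/K$, and each late job costs $\delta$. A set with one job from every group has exactly one late job unless all $K$ of its jobs are the hidden ones. Such sets are nearly optimal, but each tests only one of $L^K$ possibilities. Leaving out group $r$ tests the first $r-1$ choices on their own, at a cost of $1/K$. Unless the horizon is exponential, the learner must make order $L/\delta^2$ such plays or lose $\delta$ in most rounds. Balancing the two costs gives the bound.

\section{Conclusion}

We have determined the exponent of $T$ for stochastic bandit maximization of \Mn-concave functions when the dependence on the problem size is required to be polynomial. It is $1/2$ under a budget and $2/3$ under an additional matroid constraint. In the second case, exploring leave-one-out problems is sufficient, and some costly exploration is necessary. The optimal powers of $K$ remain open in both settings.

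\begin{thebibliography}{99}
\bibitem[Audibert and Bubeck(2009)]{ab09} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem[Beier and V\"ocking(2006)]{bv06} R. Beier and B. V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 2006.
\bibitem[B\'erczi et~al.(2023)]{bkyy23} K. B\'erczi, T. Kir\'aly, Y. Yamaguchi and Y. Yokoi. Matroid intersection under restricted oracles. \emph{SIAM J. Discrete Math.}, 2023.
\bibitem[Cesa-Bianchi and Lugosi(2012)]{cbl12} N. Cesa-Bianchi and G. Lugosi. Combinatorial bandits. \emph{J. Comput. Syst. Sci.}, 2012.
\bibitem[Clarke(1971)]{clarke71} E. H. Clarke. Multipart pricing of public goods. \emph{Public Choice}, 1971.
\bibitem[Dress and Wenzel(1990)]{dw90} A. Dress and W. Wenzel. Valuated matroids: a new look at the greedy algorithm. \emph{Appl. Math. Lett.}, 1990.
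\bibitem[Edmonds(1970)]{edmonds70} J. Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 1970.
\bibitem[Frank(1981)]{frank81} A. Frank. A weighted matroid intersection algorithm. \emph{J. Algorithms}, 1981.
\bibitem[Fujishige and Yang(2003)]{fy03} S. Fujishige and Z. Yang. A note on Kelso and Crawford's gross substitutes condition. \emph{Math. Oper. Res.}, 2003.
\bibitem[Gul and Stacchetti(1999)]{gs99} F. Gul and E. Stacchetti. Walrasian equilibrium with gross substitutes. \emph{J. Econ. Theory}, 1999.
\bibitem[Kalai and Vempala(2005)]{kv05} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.}, 2005.
\bibitem[Kandasamy et~al.(2023)]{kgjs23} K. Kandasamy, J. E. Gonzalez, M. I. Jordan and I. Stoica. VCG mechanism design with unknown agent values under stochastic bandit feedback. \emph{JMLR}, 2023.
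\bibitem[Lattimore and Szepesv\'ari(2020)]{ls20} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Leonard(1983)]{leonard83} H. B. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. \emph{J. Polit. Econ.}, 1983.
\bibitem[Mulmuley et~al.(1987)]{mvv87} K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 1987.
\bibitem[Murota(1996)]{murota96} K. Murota. Valuated matroid intersection I and II. \emph{SIAM J. Discrete Math.}, 1996.
\bibitem[Murota(2003)]{murota03} K. Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.
\bibitem[Murota and Shioura(1999)]{ms99} K. Murota and A. Shioura. M-convex function on generalized polymatroid. \emph{Math. Oper. Res.}, 1999.
\bibitem[Nie et~al.(2023)]{nie23} G. Nie, Y. Y. Nadew, Y. Zhu, V. Aggarwal and C. J. Quinn. A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback. \emph{ICML}, 2023.
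\bibitem[Oki and Sakaue(2024)]{os24} T. Oki and S. Sakaue. No-regret \Mn-concave function maximization: stochastic bandit algorithms and NP-hardness of adversarial full-information setting. \emph{NeurIPS}, 2024.
\bibitem[Pokhriyal et~al.(2026)]{pja26} S. Pokhriyal, S. Jain and V. Aggarwal. Multi-agent combinatorial-multi-armed-bandit framework for the submodular welfare problem under bandit feedback. arXiv:2602.16183, 2026.
\bibitem[Qiu et~al.(2022)]{qiu22} S. Qiu, B. Lyu, Q. Meng, Z. Wang, Z. Yang and M. I. Jordan. Learning dynamic mechanisms in unknown environments: a reinforcement learning approach. arXiv:2202.12797, 2022.
\bibitem[Shioura(1998)]{shioura98} A. Shioura. Minimization of an M-convex function. \emph{Discrete Appl. Math.}, 1998.
\bibitem[Shioura(2012)]{shioura12} A. Shioura. Matroid rank functions and discrete concavity. \emph{Japan J. Ind. Appl. Math.}, 2012.
\bibitem[Tajdini et~al.(2024)]{tjj24} A. Tajdini, L. Jain and K. Jamieson. Nearly minimax optimal submodular maximization with bandit feedback. \emph{NeurIPS}, 2024.
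\bibitem[Wan et~al.(2023)]{wan23} Z. Wan, J. Zhang, W. Chen, X. Sun and Z. Zhang. Bandit multi-linear DR-submodular maximization and its applications on adversarial submodular bandits. \emph{ICML}, 2023.
\end{thebibliography}

\appendix

\section{Table of Notation}

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|l}
\hline
Notation & Meaning\\\hline
$V_0$, $x_0$ & ground set with the slack index, and the slack $K-\sum_{e\in V}x_e$\\
$\cI_j$ & independent sets of size $j$\\
$\cI_j^{-e}$ & members of $\cI_j$ that do not span $e$\\
$g$ & perturbed objective, $g(X)=f(X)+w(X)$\\
$X_j$, $X_j^{-e}$ & maximizers of $g$ over $\cI_j$ and over $\cI_j^{-e}$\\
margin of a family & largest minus second largest value of $g$ ($\infty$ for a single set)\\
$\iota,\gamma,\eta,R$ & parameters defined in \eqref{eq:par}\\\hline
\end{tabular}
\end{center}

\section{Proof of Theorems \ref{thm:budget} and \ref{thm:matroid}}\label{app:upper}

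\subsection{Proof of Theorem \ref{thm:budget}}

Fix a phase. Let $x^{(k)}$ be the point represented by the tokens after step $k$. Let $\mathrm{err}_k\ge0$ be the value of the best arm of step $k$ minus $f(x^{(k)})$.

\begin{lemma}\label{lem:sweep}
For any starting point of the phase, $f(x^{(K)})\ge f^*-\sum_{k=1}^K\mathrm{err}_k$.
\end{lemma}

\begin{proof}
For $u\in V_0$, let $z^{k}_u$ be the number of the first $k$ revised tokens that equal $u$. Define
\[
\Phi_k=\max\{f(y):\ y\in\cX,\ y_u\ge z^k_u\text{ for all }u\in V_0\}.
\]
The point $x^{(k)}$ is admissible in this maximum. We have $\Phi_0=f^*$. We also have $\Phi_K=f(x^{(K)})$, because the coordinates of $y$ and of $z^K$ both sum to $K$ over $V_0$. It suffices to prove that $\Phi_k\ge\Phi_{k-1}-\mathrm{err}_k$.

Let $y$ attain $\Phi_{k-1}$, let $x=x^{(k)}$, and let $u$ be the revised $k$th token. If $y_u\ge z_u^k$, then $y$ is admissible for $\Phi_k$ and we are done. Otherwise $y_u=z_u^k-1<x_u$, and \eqref{eq:exc} provides $v$ with $y_v>x_v\ge z_v^k$. The point $y'=y+\chi_u-\chi_v$ is admissible for $\Phi_k$. The point $x-\chi_u+\chi_v$ corresponds to an arm of step $k$, so its value is at most $f(x)+\mathrm{err}_k$. Hence \eqref{eq:exc} gives $f(y')\ge f(y)-\mathrm{err}_k$.
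\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Put $\varepsilon_s=40\sqrt{(N+1)/2^s}$. By Lemma~\ref{lem:moss}, conditionally on the past, a step of phase $s$ has expected regret at most $2^s\varepsilon_s$ against its own best arm. The new token is taken from a uniformly random round, so $\EE\,\mathrm{err}_k\le\varepsilon_s$.

By Lemma~\ref{lem:sweep}, the starting point of phase $s\ge1$ has expected suboptimality at most $K\varepsilon_{s-1}=\sqrt2K\varepsilon_s$. The bound $\sqrt2K\varepsilon_s$ also holds for $s=0$, where it exceeds $1$.

The current token is always an arm. Thus the best arm of step $k$ has value at least $f(x^{(k-1)})$, and $f(x^{(k)})\ge f(x^{(k-1)})-\mathrm{err}_k$. It follows that the best arm of step $k$ has expected suboptimality at most $\sqrt2K\varepsilon_s+(k-1)\varepsilon_s$. The expected regret of that step against $f^*$ is therefore at most $3K2^s\varepsilon_s$, and that of the whole phase is at most $120K^2\sqrt{(N+1)2^s}$.

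If $T<K$, the theorem follows from $\Reg_T\le T$. Otherwise let $S$ be the last phase started. Then $K(2^S-1)<T$, so $2^S\le2T/K$. Completing this phase can only increase the regret, and so
\[
\Reg_T\le120K^2\sqrt{N+1}\sum_{s=0}^S2^{s/2}\le120(2+\sqrt2)K^2\sqrt{2(N+1)T/K}\le580K^{3/2}\sqrt{(N+1)T}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:matroid}}

Consider one run of Algorithm~\ref{alg:explore}. The function $g=f+w$ is \Mn-concave. Almost surely it takes distinct values on distinct independent sets, and we assume this from now on. In particular, $X_j$ and $X_j^{-e}$ are unique. We use the following two lemmas, which are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:chain}
Let $0\le j<K$.
\begin{enumerate}
\item If $X_j^{-e}\ne X_j$, then there are $c\in V$ and $a\in X_j^{-c}$ such that
\[
X_j^{-e}=X_j^{-c}+c-a\qquad\text{and}\qquad|X_j^{-c}\setminus X_j|=|X_j^{-e}\setminus X_j|-1 .
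\]
\item There is $e\in V$ such that $X_{j+1}=X_j^{-e}+e$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:isolate}
With probability at least $1-2K^4\gamma/\eta$ over $w$, every family of every level $0\le j\le K$ has margin greater than $\gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
Feasibility was noted in the description of the algorithm. If $\gamma>1$, then $T<N\iota$ and the claimed bound exceeds $T$. So assume $\gamma\le1$, which gives $R\le9\iota/\gamma^2$.

\paragraph{Exploration Regret.} Level $j$ calls \texttt{Est} at most $Nj^2+N\le NK^2$ times. There are $K$ levels in a run and $\lceil\log_2T\rceil\le\iota$ runs. The exploration phase thus lasts at most
\[
(1+\iota NK^3)R\le18NK^3\iota^2/\gamma^2
\]
rounds, each with regret at most $1$.

\paragraph{Good Events.} Each call of \texttt{Est} uses fresh noise. Given the past, its error exceeds $\gamma/2$ with probability at most $2\exp(-R\gamma^2/8)\le2\exp(-\iota)$. At most $T$ calls are completed, so with probability at least $1-1/T$ all errors are at most $\gamma/2$.

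Call a run \emph{good} if all margins exceed $\gamma$ and $\max_ew_e\le\eta\log(4N)$. The first condition fails with probability at most $1/4$ by Lemma~\ref{lem:isolate}, and the second with probability at most $1/4$ by a union bound. The weights of different runs are independent, so some run is good with probability at least $1-1/T$.

\paragraph{A Good Run Is Exact.} Suppose that all errors are at most $\gamma/2$, and consider a good run. In each family, the maximizer of $g$, once scored, has a higher score than every other scored member.

We show by induction that level $j$ starts with $X=X_j$. This is clear for $j=0$. Suppose it holds for $j$. We claim that after $t$ passes the pool contains every $X_j^{-e}$ with $|X_j^{-e}\setminus X_j|\le t$. For $t=0$ the only such set is $X_j$. If $|X_j^{-e}\setminus X_j|=t+1$, take $c$ and $a$ from Lemma~\ref{lem:chain}. The set $X_j^{-c}$ is in the pool after $t$ passes, so $Z_c=X_j^{-c}$ in pass $t+1$. After that pass the pool contains $Z_c+c-a=X_j^{-e}$, which proves the claim.

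After $j$ passes we therefore have $Z_e=X_j^{-e}$ for every $e$. By the second part of Lemma~\ref{lem:chain}, $X_{j+1}$ is among the sets $Z_e+e$. All these sets lie in $\cI_{j+1}$, so $X_{j+1}$ is selected.

\paragraph{Exploitation Regret.} Let $X^*$ maximize $f$ over $\cI$, and let $j=|X^*|$. In a good run the set $X_j$ has been estimated, and
\[
f(X_j)\ge f(X^*)+w(X^*)-w(X_j)\ge f^*-K\eta\iota .
\]
The set played in the exploitation phase has value at least $f(X_j)-\gamma\ge f^*-9K^5\iota\gamma$. The two failure events contribute at most $T\cdot2/T$ to the regret. Altogether,
\[
\Reg_T\le\frac{18NK^3\iota^2}{\gamma^2}+9K^5\iota\gamma T+2=27K^{13/3}N^{1/3}\iota^{4/3}T^{2/3}+2,
\]
which implies the theorem.
\end{proof}

\section{Proof of Lemmas \ref{lem:chain} and \ref{lem:isolate}}\label{app:lemmas}

\subsection{Preliminaries for Proofs}

Fix $0\le j<K$. For $p\in\RR^V$, let
\[
A(p)=\max_{|Z|=j}\{g(Z)-p(Z)\},\qquad B(p)=\max_{Y\in\cI_{j+1}}p(Y).
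\]
The first maximum ranges over all sets of size $j$, independent or not. Both maxima are finite. The vector $p$ defines three matroids on $V$, with rank functions $r_1,r_2,r_3$:
\begin{itemize}
\item the bases of $M_1$ are the maximizers in $A(p)$;
\item the bases of $M_2$ are the maximizers in $B(p)$;
\item the bases of $M_3$ are the maximizers of $g(Y)-p(Y)$ over all sets of size $j+1$.
\end{itemize}
When (E1) is applied to two maximizers of $g-p$ of the same size, both exchanged sets must again be maximizers. Hence $M_1$ and $M_3$ are matroids. The bases of $M_2$ are the maximum-weight bases of a truncation of the given matroid, so $M_2$ is a matroid as well.

\begin{lemma}\label{lem:prices}
There is $p\in\RR^V$ with the following properties.
\begin{enumerate}
\item[(a)] For every nonempty $U\subseteq V$, we have $r_2(U)+r_1(V\setminus U)\ge j+1$.
\item[(b)] For every $e\in V$ and $Z\subseteq V\setminus\{e\}$, we have $Z=X_j^{-e}$ if and only if $Z$ is a base of $M_1$ and $Z+e$ is a base of $M_2$.
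\end{enumerate}
Moreover, $p_e=g(X_j)-g(X_j^{-e})$ up to an additive constant that does not depend on $e$.
\end{lemma}

\begin{proof}
For all $p$, all $e$ and all $Z\in\cI_j^{-e}$,
\begin{equation}\label{eq:weak}
g(Z)=\big(g(Z)-p(Z)\big)+p(Z+e)-p_e\le A(p)+B(p)-p_e .
\end{equation}
Equality holds exactly when $Z$ is a base of $M_1$ and $Z+e$ is a base of $M_2$.

Take $Z=X_j^{-e}$ in \eqref{eq:weak} and average over $e$. This shows that
\[
h(p)=A(p)+B(p)-p(V)/N
\]
is bounded below. As $h$ is a maximum of finitely many affine functions, it attains its minimum. Let $p$ be a minimizer.

Raise the coordinates of $p$ in a nonempty set $U$ by a sufficiently small $t>0$. Then $B$ increases by $t\,r_2(U)$. The function $A$ decreases by $t$ times the minimum of $|Z\cap U|$ over the bases $Z$ of $M_1$, and this minimum is $j-r_1(V\setminus U)$. Since $h$ cannot decrease,
\[
r_2(U)+r_1(V\setminus U)-j\ge|U|/N>0 .
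\]
The left side is an integer, which proves (a).

Fix $e$. Taking $U=\{e\}$ in (a) shows that $e$ is not a loop of $M_2$. View the contraction $M_2/e$ as a matroid on $V$ in which $e$ is a loop. Its rank function is $U\mapsto r_2(U\cup\{e\})-1$. For every $U\subseteq V$, part (a) gives
\[
r_2(U\cup\{e\})-1+r_1(V\setminus U)\ge r_2(U\cup\{e\})+r_1\big(V\setminus(U\cup\{e\})\big)-1\ge j .
\]
By Lemma~\ref{lem:edmonds}, $M_1$ and $M_2/e$ have a common independent set $Z$ of size $j$. Then $e\notin Z$, the set $Z$ is a base of $M_1$, and $Z+e$ is a base of $M_2$. Any set with these properties lies in $\cI_j^{-e}$ and attains equality in \eqref{eq:weak}. Hence $g(X_j^{-e})=A(p)+B(p)-p_e$, which is the last assertion. The maximizers of $g$ over $\cI_j^{-e}$ are therefore exactly the sets attaining equality in \eqref{eq:weak}, and uniqueness gives (b).
\end{proof}

\subsection{Proof of Lemma \ref{lem:chain}}

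\begin{proof}
Let $p$ be as in Lemma~\ref{lem:prices}.

\emph{Part 1.} Write $X=X_j$ and $Z=X_j^{-e}\neq X$. Since $j<K$, there is $b$ with $X\in\cI_j^{-b}$, and then $X=X_j^{-b}$. By (b), the sets $X$ and $Z$ are bases of $M_1$, and $X+b$ and $Z+e$ are bases of $M_2$.

Augmenting $Z$ from $X+b$ in $M_2$ gives $a\in(X+b)\setminus Z$ such that $Z+a$ is a base of $M_2$. If $a=b$, then (b) gives $Z=X_j^{-b}=X$, a contradiction. Thus $a\in X\setminus Z$.

By (E1) for $g-p$, there is $c\in Z\setminus X$ such that $Z'=Z+a-c$ is a base of $M_1$. Since $Z'+c=Z+a$ is a base of $M_2$, part (b) gives $Z'=X_j^{-c}$. Finally, $Z=Z'+c-a$ and $|Z'\setminus X|=|Z\setminus X|-1$.

\emph{Part 2.} Let $Z$ be any base of $M_1$ and $Y$ any base of $M_3$. By (E2) for $g-p$, there is $e\in Y\setminus Z$ such that $Z+e$ is a base of $M_3$ and $Y-e$ is a base of $M_1$. Consequently $r_3\ge r_1$, and every base of $M_3$ contains a base of $M_1$.

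By (a), we have $r_2(U)+r_3(V\setminus U)\ge j+1$ for nonempty $U$. The same holds for $U=\emptyset$ because $M_3$ has rank $j+1$. Lemma~\ref{lem:edmonds} then provides a common base $Y$ of $M_2$ and $M_3$. This set lies in $\cI_{j+1}$ and maximizes both $p$ and $g-p$ there, so $Y=X_{j+1}$. Choose $e\in Y$ such that $Y-e$ is a base of $M_1$. By (b), $Y-e=X_j^{-e}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:isolate}}

We first bound the number of distinct optimal values at one level.

\begin{lemma}\label{lem:few}
Let $0\le j\le K$, $\cG\subseteq\cI_j$ and $\psi:\cG\to\RR$. As $\cF$ ranges over the families of level $j$ that meet $\cG$, the quantity $\max_{\cF\cap\cG}\psi$ takes at most $K$ distinct values.
\end{lemma}

\begin{proof}
Level $K$ has only one family, so assume $j<K$ and $\cG\ne\emptyset$. List $\cG$ as $Z_1,Z_2,\dots$ in nonincreasing order of $\psi$. Let $F_0=V$ and $F_t=\bigcap_{s\le t}\mathrm{span}(Z_s)$. These sets form a decreasing chain of flats, and $F_1$ has rank $j$. Hence $F_t\ne F_{t-1}$ for at most $j+1\le K$ indices $t$, one of which is $t=1$.

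The maximum over $\cI_j^{-e}\cap\cG$ is attained at the first $Z_t$ that does not span $e$, and for this index $e\in F_{t-1}\setminus F_t$. The maximum over $\cI_j\cap\cG$ is attained at $Z_1$. So every maximum equals $\psi(Z_t)$ for one of the at most $K$ indices above.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:isolate}]
The families of level $0$ consist of a single set, so fix $1\le j\le K$. Let $U_j$ be the union of the maximizers of $g$ over the families of level $j$. By Lemma~\ref{lem:few} there are at most $K$ distinct maximizers. By Lemma~\ref{lem:chain}, each one other than $X_j$ has just one element outside another maximizer that is closer to $X_j$. Listing them by distance from $X_j$ gives $|U_j|\le j+K\le2K$.

Fix $c\in V$ and condition on all weights other than $w_c$. For each family $\cF$ of level $j$ that has both a member containing $c$ and a member omitting $c$, define the threshold
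\[
\theta_{c,\cF}=\max_{Z\in\cF,\ c\notin Z}g(Z)-\max_{Z\in\cF,\ c\in Z}\big(g(Z)-w_c\big).
\]
It does not depend on $w_c$. Applying Lemma~\ref{lem:few} to each of the two maxima shows that there are at most $K^2$ distinct thresholds.

If $w_c>\theta_{c,\cF}$, then the maximizer over $\cF$ contains $c$, so $c\in U_j$. For every real $\theta$, the exponential distribution satisfies $\PP(\theta\le w_c\le\theta+\gamma)\le(\gamma/\eta)\PP(w_c>\theta)$. Summing over the distinct thresholds and removing the conditioning, we obtain
\begin{equation}\label{eq:near}
\PP\big(0\le w_c-\theta_{c,\cF}\le\gamma\text{ for some }\cF\text{ of level }j\big)\le K^2\,\frac\gamma\eta\,\PP(c\in U_j).
\end{equation}

Now suppose that a family $\cF$ of level $j$ has margin at most $\gamma$, with maximizer $Z$ and runner-up $Z'$. The two sets have the same size, so there is $c\in Z\setminus Z'$. For this $c$, the difference $w_c-\theta_{c,\cF}$ equals the margin, and the event in \eqref{eq:near} occurs. Summing \eqref{eq:near} over $c$ bounds the failure probability at level $j$ by $K^2(\gamma/\eta)\,\EE|U_j|\le2K^3\gamma/\eta$. A union bound over the $K$ levels finishes the proof.
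\end{proof}

\section{Proof of Lower Bound}

Both parts of Theorem~\ref{thm:lower} follow from one testing lemma.

\begin{lemma}\label{lem:test}
Consider $S\ge4$ bandit instances, indexed by $\sigma$, on a common finite action set. In instance $\sigma$, action $x$ returns a vector $\mu_\sigma(x)$ plus standard Gaussian noise. Some actions are designated as \emph{probes}. Suppose that there are distinct actions $x_\sigma$, a function $\mu_0$, and numbers $\beta,\kappa,\delta>0$ such that:
\begin{enumerate}
\item in instance $\sigma$, the action $x_\sigma$ is optimal, every other action has regret at least $\delta$, and every probe has regret at least $\beta$;
\item the average $S^{-1}\sum_\sigma\|\mu_\sigma(x)-\mu_0(x)\|^2$ is at most $\kappa\delta^2$ if $x$ is a probe, and at most $\delta^2/S$ otherwise;
\item $\kappa\delta^2\le1/4$, $\delta^3\le\beta/(4\kappa T)$ and $\delta^2\le S/(4T)$.
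\end{enumerate}
Then every algorithm has $\Reg_T\ge T\delta/6$ on at least one instance.
\end{lemma}

\begin{proof}
Let $Q=\lfloor1/(4\kappa\delta^2)\rfloor$. By the third condition, $Q\ge1/(8\kappa\delta^2)$ and $Q\beta\ge T\delta/2$. Stop the interaction after the $Q$th probe or after round $T$, whichever comes first. Let $\PP_\sigma$ and $\PP_0$ be the laws of the stopped history under the means $\mu_\sigma$ and $\mu_0$. The chain rule for relative entropy gives
\[
\frac1S\sum_\sigma\mathrm{KL}(\PP_0\|\PP_\sigma)\le\frac12\Big(Q\kappa\delta^2+\frac{T\delta^2}S\Big)\le\frac14 .
\]
Let $E_\sigma$ be the event that fewer than $Q$ probes occur in $T$ rounds and $x_\sigma$ is played more than $T/2$ times. These events are determined by the stopped history and are pairwise disjoint. By the inequalities of Pinsker and Jensen,
\[
\frac1S\sum_\sigma\PP_\sigma(E_\sigma)\le\frac1S+\sqrt{1/8}<\frac23 .
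\]
Hence $\PP_\sigma(E_\sigma^c)\ge1/3$ for some $\sigma$. On $E_\sigma^c$ the cumulative regret is at least $\min\{Q\beta,T\delta/2\}=T\delta/2$.
\end{proof}

\paragraph{A Scheduling Instance.} Let $V=[K]\times[L]$, where group $r$ is $\{r\}\times[L]$. For $\sigma\in[L]^K$, give job $(r,l)$ the deadline $r$ if $l=\sigma_r$ and the deadline $r-1$ otherwise. Let $\rho_\sigma(X)$ be the largest number of jobs of $X$ that can be placed in distinct slots from $\{1,\dots,K\}$, each no later than its deadline. This is the rank function of a transversal matroid. Let $D_\sigma(X)=|X|-\rho_\sigma(X)$ be the number of late jobs.

\begin{lemma}\label{lem:lock}
Let $X$ contain at most one job from each group. Let $\ell(X)\in\{0,\dots,K\}$ be the largest $\ell$ such that $X$ meets all of the groups $1,\dots,\ell$. Then $D_\sigma(X)=0$ if $(r,\sigma_r)\in X$ for all $r\le\ell(X)$, and $D_\sigma(X)=1$ otherwise.
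\end{lemma}

\begin{proof}
The job from any group $r\ge2$ can be placed in slot $r-1$, so $D_\sigma(X)\le1$.

Suppose that $(r,\sigma_r)\in X$ for all $r\le\ell=\ell(X)$. Place these jobs in slots $1,\dots,\ell$. Every other job of $X$ comes from a group $r\ge\ell+2$ and can take slot $r-1$. So no job is late.

Suppose instead that the job from some group $r\le\ell$ is not $(r,\sigma_r)$. Then the $r$ jobs from groups $1,\dots,r$ all have deadlines at most $r-1$, and one of them is late.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part 1.} Set
\[
\delta=\min\Big\{\frac1K,\ \Big(\frac L{4KT}\Big)^{1/3},\ \Big(\frac{L^K}{4T}\Big)^{1/2}\Big\},\qquad f_\sigma(X)=\frac{|X|}K-\delta D_\sigma(X).
\]
We can write $f_\sigma(X)=(1/K-\delta)|X|+\delta\rho_\sigma(X)$. Hence $f_\sigma$ is monotone, vanishes at $\emptyset$, takes values in $[0,1]$ on $\cI$, and is \Mn-concave by Lemma~\ref{lem:rank}.

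Let $x_\sigma=\{(r,\sigma_r):r\in[K]\}$, and call the feasible sets of size less than $K$ probes. By Lemma~\ref{lem:lock}, $f_\sigma(x_\sigma)=1$ and every other feasible set of size $K$ has value $1-\delta$. Every probe has value at most $1-1/K$. So the first condition of Lemma~\ref{lem:test} holds with $S=L^K$ and $\beta=1/K$.

Let $\mu_\sigma=f_\sigma$ and $\mu_0(X)=|X|/K-\delta\,\mathbf 1\{\ell(X)\ge1\}$. If $\ell(X)=0$, then $f_\sigma(X)=\mu_0(X)$ for all $\sigma$. If $\ell(X)\ge1$, the two differ by $\delta$ for a fraction $L^{-\ell(X)}$ of the $\sigma$ and agree for the rest. So the second condition holds with $\kappa=1/L$. The third holds by the choice of $\delta$ and because $K\ge2$. We conclude that $\Reg_T\ge T\delta/6$ for some $\sigma$. Since $L/K=N/K^2$, this implies the stated bound.

\emph{Part 2.} Use the same jobs as items, now with $q$ groups of size $2$. Set
\[
\delta=\min\Big\{\frac1{3qT^{1/3}},\ \Big(\frac{2^q}{4T}\Big)^{1/2}\Big\}
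\]
and define the valuations
\[
v_1(X)=\frac{|X|}{3q}-\delta D_\sigma(X),\qquad v_2(Y)=\frac2{3q}\cdot\#\{\text{groups that meet }Y\}.
\]
Both are monotone. Both are \Mn-concave by Lemma~\ref{lem:rank}, since $v_2$ is a multiple of the rank function of a partition matroid.

Call an allocation a probe unless each buyer receives exactly one item from every group. Before the penalty $\delta D_\sigma$, a group contributes $1/q$ to welfare if it is split in this way, and at most $2/(3q)$ otherwise. Welfare therefore lies in $[0,1]$, and a probe has welfare at most $1-1/(3q)$. By Lemma~\ref{lem:lock}, exactly one of the $2^q$ other allocations has welfare $1$, and the rest have welfare $1-\delta$. The first condition of Lemma~\ref{lem:test} holds with $S=2^q$ and $\beta=1/(3q)$.

Let $\mu_\sigma(X,Y)=(v_1(X),v_2(Y))$ and $\mu_0(X,Y)=(|X|/(3q)-\delta,\ v_2(Y))$. For any $X$, one job from each group $r\ge2$ that meets $X$ can be scheduled on time, so $0\le D_\sigma(X)\le q+1$. Hence $\|\mu_\sigma-\mu_0\|\le q\delta$ at every allocation. At an allocation that is not a probe, $\mu_\sigma$ and $\mu_0$ differ for exactly one $\sigma$, and then by $\delta$. The second condition thus holds with $\kappa=q^2$.

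Finally, $\kappa\delta^2\le1/9$ and $\delta^3\le1/(27q^3T)\le\beta/(4\kappa T)$, while $\delta^2\le S/(4T)$ by definition. Lemma~\ref{lem:test} gives $\Reg_T\ge T\delta/6$, which implies the stated bound.
\end{proof}

\section{Other Supporting Lemmas}\label{app:support}

\begin{lemma}[Regret of MOSS]\label{lem:moss}
Consider $k$ arms with means in $[0,1]$ and $1$-sub-Gaussian noise. MOSS with horizon $n$ has expected regret at most $40\sqrt{kn}$.
\end{lemma}

\begin{proof}
If $n<k$, the regret is at most $n\le\sqrt{kn}$. Otherwise Theorem 9.1 of \citet{ls20} bounds it by $39\sqrt{kn}$ plus the sum of the gaps, and that sum is at most $k\le\sqrt{kn}$.
\end{proof}

\begin{lemma}[\citealp{edmonds70}]\label{lem:edmonds}
For two matroids on $V$ with rank functions $r$ and $r'$, the largest common independent set has size $\min_{U\subseteq V}\{r(U)+r'(V\setminus U)\}$.
\end{lemma}

\begin{lemma}[see \citealp{shioura12}]\label{lem:rank}
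The rank function of a matroid on $V$, extended by $-\infty$ outside $\{0,1\}^V$, is \Mn-concave.
\end{lemma}

\end{document}
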